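# Support-Safe Acceleration for Smooth Strongly Convex Submodular Minimization: The Exponent 3/4

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ASPR algorithm of Martínez-Rubio, Wirth and Pokutta minimizes an M-matrix quadratic over the nonnegative orthant without ever leaving the support $\mathcal S^*$ of the minimizer. It takes $\widetilde O(|\mathcal S^*|\sqrt\kappa)$ gradients, where $\kappa$ is the condition number. We study this guarantee for all smooth, strongly convex, submodular objectives. We give a deterministic method that stays in $\mathcal S^*$, stores $O(|\mathcal S^*|)$ numbers and takes $\widetilde O(\kappa^{3/4})$ gradients. The exponent is optimal: in dimension polynomial in $\kappa$, every first-order method whose queries and output always stay in $\mathcal S^*$, even a randomized one, needs $\Omega(\kappa^{3/4})$ queries in the worst case to halve the initial gap. If the objective is an M-matrix quadratic plus a smooth separable convex function, a different step-size schedule gives $\widetilde O(\sqrt\kappa)$ gradients. This removes the factor $|\mathcal S^*|$ from ASPR, and is optimal up to logarithms among such methods.

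## 1. Problem

We consider

$$\min_{x\in\mathbb R^n_{\ge0}} g(x),$$

where $g:\mathbb R^n\to\mathbb R$ is $\alpha$-strongly convex and $L$-smooth in the Euclidean norm, with $\alpha$ and $L$ known. We assume that $g$ is submodular, which for differentiable functions means

$$x\le y\ \text{ and }\ x_i=y_i\quad\Longrightarrow\quad\nabla_i g(x)\ge\nabla_i g(y).\tag{Z}$$

Call this class $\mathcal F$. Its subclass $\mathcal Q$ consists of the members of the form

$$g(x)=\tfrac12\langle x,Qx\rangle+\sum_i\phi_i(x_i),\qquad Q=Q^{\top}\succcurlyeq0,\quad Q_{ij}\le0\ (i\ne j),\quad \phi_i\text{ convex}.$$

The problem of Martínez-Rubio, Wirth and Pokutta [MWP23] is the case $\phi_i(x_i)=-b_ix_i$. It includes $\ell_1$-regularized personalized PageRank, where

$$Q=\alpha I+\tfrac{1-\alpha}2\big(I-D^{-1/2}AD^{-1/2}\big),\qquad b=\alpha\big(D^{-1/2}s-\rho D^{1/2}\mathbf 1\big),\qquad L=1.$$

The class $\mathcal F$ also allows nonlinear interactions. Examples are Huber penalties on $x_i-x_j$ and one-sided penalties $(x_i-x_j)_+^2$ on directed edges.

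Let $x^*$ be the minimizer, $g^*=g(x^*)$, $\mathcal S^*=\operatorname{supp}(x^*)$, $k=|\mathcal S^*|$ and $\kappa=L/\alpha$. An $\varepsilon$-minimizer is a point $x\ge0$ with $g(x)-g^*\le\varepsilon$.

**Definition.** A first-order method queries values and gradients of $g$. It is *safe* for a class if, for every $g$ in the class and every outcome of its random choices, its queries and its output are supported in $\mathcal S^*$.

ASPR is safe, which makes its cost independent of $n$. Standard accelerated methods take $\widetilde O(\sqrt\kappa)$ gradients but are not safe, even for PageRank [FM26]. We determine how much acceleration is compatible with safety.

## 2. Results and comparison

As in [MWP23], we count two kinds of gradient at a point supported in a working set $S$. A *restricted* gradient returns the entries in $S$. A *full* gradient is used to list the negative entries outside $S$. We work in real arithmetic, and $\widetilde O$ hides logarithms of $\kappa$, $k$ and the relative accuracy.

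Let $E_0=\|(-\nabla g(0))_+\|^2/(2\alpha)$. Strong convexity and smoothness give $E_0/\kappa\le g(0)-g^*\le E_0$. We may therefore assume $0<\varepsilon\le E_0$, and we put $K=\lceil\log_2(2E_0/\varepsilon)\rceil$.

**Theorem 1 (upper bounds).** *The algorithm RSP of Section 4 is deterministic. In each case below it is safe, returns an $\varepsilon$-minimizer $x\le x^*$, and stores $O(k)$ numbers, not counting the oracle's workspace.*

1. *For $g\in\mathcal F$, with schedule (A), it uses $O\big(\kappa^{3/4}K\log(2\kappa k)\big)$ restricted gradients.*
2. *For $g\in\mathcal Q$, with schedule (B), it uses $O\big(\sqrt\kappa\,K\log^2(2\kappa)\log(2\kappa k)\big)$ restricted gradients.*

*In both cases it uses $O\big(\min\{\sqrt\kappa\,K,\ (k+K)\log(2\kappa)\}\big)$ full gradients.*

**Theorem 2 (lower bounds).** *Count the output as a query.*

1. *There is a constant $c_0>0$ such that, for every large enough $\kappa$, the following holds in some dimension $n\le\kappa^6$. For every method that is safe for $\mathcal F$, there is a $g\in\mathcal F$ on which, with probability at least $0.99$, each of its first $c_0\kappa^{3/4}$ queries $z$ satisfies $g(z)-g^*>\frac12(g(0)-g^*)$.*
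2. *Let $\kappa\ge2$ and $0<\delta\le\kappa^{-2}$. In some dimension there is an M-matrix quadratic on which every method that is safe for such quadratics needs $\Omega(\sqrt\kappa\log(1/\delta))$ queries to reduce the initial gap by the factor $\delta$.*

So in polynomial dimension, safely halving the gap costs $\widetilde\Theta(\kappa^{3/4})$ gradients on $\mathcal F$. Safety costs a factor $\kappa^{1/4}$ on $\mathcal F$, and only logarithms on $\mathcal Q$. The best previous safe bounds for $\mathcal F$ that we know of are $\widetilde O(\kappa)$, from projected gradient descent, and $\widetilde O(k\sqrt\kappa)$, from the argument behind ASPR.

For quadratics, write $\mathrm{vol}=\mathrm{nnz}(Q_{:,\mathcal S^*})$ and $\widetilde{\mathrm{vol}}=\mathrm{nnz}(Q_{\mathcal S^*,\mathcal S^*})$.

**Corollary 3.** *Let $g=\frac12\langle x,Qx\rangle-\langle b,x\rangle\in\mathcal Q$. Assume read-only access to $b$, to the list of its positive entries, and to the sorted sparse columns of $Q$. Then RSP runs in time $\widetilde O(\mathrm{vol}\sqrt\kappa)$ and total working space $O(k)$. If a restricted gradient is charged $O(\widetilde{\mathrm{vol}})$, as in [MWP23], the time is $\widetilde O(\widetilde{\mathrm{vol}}\sqrt\kappa+\min\{k,\sqrt\kappa\}\,\mathrm{vol})$.*

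| Method | Time on quadratics | Space | Remarks |
|---|---|---|---|
| ISTA [FRS+19] | $\widetilde O(\mathrm{vol}\,\kappa)$ | $O(k)$ | |
| CDPR [MWP23] | $O(k^3+k\,\mathrm{vol})$ | $O(k^2)$ | exact |
| ASPR [MWP23] | $\widetilde O(k\,\widetilde{\mathrm{vol}}\sqrt\kappa+k\,\mathrm{vol})$ | $O(k)$ | |
| CASPR [MWP23] | $\widetilde O(k\,\widetilde{\mathrm{vol}}\min\{\sqrt\kappa,k\}+k\,\mathrm{vol})$ | $O(k)$ | |
| [CWY26], [Zho26] | $\widetilde O(\mathrm{vol}\min\{\sqrt\kappa,k\})$ | stores the subgraph | PageRank, randomized SDD solver |
| [Zho26] | $\widetilde O(\sqrt\kappa/\rho)$ | $\widetilde O(\sqrt\kappa/\rho)$ | PageRank, not safe |
| **RSP** | $\widetilde O(\mathrm{vol}\sqrt\kappa)$ | $O(k)$ | deterministic, gradients only |

Section 8 discusses these works and the origin of the ideas we use.

## 3. A geometric lemma

For $S\subseteq[n]$, $z\in\mathbb R^n$ and $\beta\ge0$, define

- $C_S=\{x\ge0:\operatorname{supp}(x)\subseteq S\}$,
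- $P_{\beta,S}(z)=\arg\min_{y\in C_S}\{g(y)+\frac\beta2\|y-z\|^2\}$,
- $x^S=\arg\min_{y\in C_S}g(y)$, so that $P_{\beta,S}(x^S)=x^S=P_{0,S}(z)$.

We write $\vee$ and $\wedge$ for the entrywise maximum and minimum. The next lemma is a form of monotone comparative statics [Top78], and it extends the geometric lemma of [MWP23].

**Lemma 4.** *Suppose $g\in\mathcal F$. Then:*

1. *If $z\le z'$ and $S\subseteq S'$, then $P_{\beta,S}(z)\le P_{\beta,S'}(z')$. In particular, $x^S\le x^{S'}\le x^*$.*
2. *For all $z,z'$, we have $\|(P_{\beta,S}(z)-P_{\beta,S}(z'))_+\|\le\|(z-z')_+\|$.*
3. *If $0\le x\le x^*$ and $\nabla_ig(x)<0$, then $i\in\mathcal S^*$.*
4. *If $0\le x\le x^S$, then $g(x)-g(x^S)\le\frac L2\|x-x^S\|^2$.*

**Proof of 1.** Let $a,a'$ be the two minimizers and $G,G'$ their objectives. Suppose $a_i>a_i'$. Then $i\in S$ and $\nabla_iG(a)=0$. By (Z), $z\le z'$ and the optimality of $a'$,
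$$\nabla_iG(a\wedge a')\ge\nabla_iG(a')\ge\nabla_iG'(a')\ge0.$$
Hence $(\alpha+\beta)\|a-a\wedge a'\|^2\le\langle\nabla G(a)-\nabla G(a\wedge a'),\,a-a\wedge a'\rangle\le0$.

**Proof of 2.** By 1, $P_{\beta,S}(z)\le P_{\beta,S}(z\vee z')$. Proximal maps are nonexpansive, and $z\vee z'-z'=(z-z')_+$.

**Proof of 3.** If $x_i^*=0$, then $x_i=0$, and (Z) gives $\nabla_ig(x)\ge\nabla_ig(x^*)\ge0$.

**Proof of 4.** The vector $x-x^S$ is supported in $\operatorname{supp}(x^S)$, where $\nabla g(x^S)$ vanishes. Apply smoothness. ∎

## 4. Algorithmic scheme

By Lemma 4, any point below $x^*$ certifies new coordinates, and a restricted proximal step from such a point stays below $x^*$. A step with weight $\beta$ costs $\widetilde O(\sqrt{L/\beta})$ gradients, while ASPR always uses the most expensive weight, $\beta=0$. We take cheap steps often and expensive steps rarely.

Let $T=2^J$ be the least power of two with $T\ge16\sqrt\kappa$. For $1\le t\le T$, let $\nu(t)$ be the exponent of $2$ in $t$. This is the ruler sequence $0,1,0,2,0,1,0,3,\dots$. Put $\nu(0)=J$. Set $\beta_J=0$ and, for $0\le j<J$,

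$$\text{(A)}\quad\beta_j=3^{-j-1}\sqrt{\alpha L},\qquad\qquad\text{(B)}\quad\beta_j=4^{-j}L/J^2.$$

Both schedules are decreasing and bounded by $L$.

**The subroutine $\mathrm{Step}(x,S,\beta,\eta)$.** Starting from $x$, run
$$\Big\lceil\sqrt{(L+\beta)/(\alpha+\beta)}\,\ln(T^8|S|)\Big\rceil$$
iterations of accelerated projected gradient descent (APGD) on the problem defining $P_{\beta,S}(x)$. Call the result $\bar x$, and return
$$x\vee\Big(\bar x-\frac{\eta}{2\sqrt{|S|}}\mathbf 1_S\Big).$$
The downward shift is the device used in ASPR.

**Ruler-Scheduled Proximal algorithm (RSP).** Start with $x=0$, $S=\emptyset$ and $E=E_0$. While $2E>\varepsilon$, run the following *epoch*. Then return $x$.

1. Set $t=0$ and $\eta=\eta(E):=\sqrt{E/L}/(2T^2)$.
2. While $t<T$:
   - Compute $N=\{i\notin S:\nabla_ig(x)<0\}$.
   - If $N\ne\emptyset$, set $S\leftarrow S\cup N$ and $t\leftarrow t+1$. Otherwise set $t\leftarrow t+2^{\nu(t)}$.
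   - Set $x\leftarrow\mathrm{Step}(x,S,\beta_{\nu(t)},\eta)$.
3. Set $E\leftarrow E/2$.

The counter always ends at exactly $T$. Since $E_0>0$, the very first pass makes $S$ nonempty.

## 5. An inexact algorithm: analysis of RSP

We show that every epoch begins with

$$S\subseteq\mathcal S^*,\qquad0\le x\le x^S,\qquad g(x^S)-g^*\le E,\qquad\|x^S-x\|\le2\eta(E).\tag{I}$$

This holds initially. Fix an epoch that begins with (I), and put $R=\sqrt{2E/\alpha}$.

Let $(x_t,S_t)$ be the state after the step that has counter value $t$, with $(x_0,S_0)$ the initial state. If the counter jumps over $s$, let $(x_s,S_s)$ be the state before the jump. For all $0\le t<T$ we then have
$$S_{t+1}=S_t\cup\{i:\nabla_ig(x_t)<0\}.$$
Strong convexity gives $\|x^*-x^{S_0}\|\le R$.

### 5.1 The iterates are safe

**Lemma 5.** *For $1\le t\le T$, we have $S_t\subseteq\mathcal S^*$ and $x_{t-1}\le x_t\le x^{S_t}$. If the counter visits $t$, then*
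$$\|(P_{\beta_{\nu(t)},S_t}(x_{t-1})-x_t)_+\|\le\eta.$$

**Proof.** We use the following bound [Bec17, Theorem 10.42]. Let $G$ be $\mu$-strongly convex and $\Lambda$-smooth, with minimizer $a$ over a closed convex set. After $r$ iterations from a feasible $x$, APGD has gap at most
$$(1-\sqrt{\mu/\Lambda})^r\Big(G(x)-G(a)+\tfrac\mu2\|x-a\|^2\Big).$$
Its queries are affine combinations of feasible points.

Proceed by induction. Skipped indices are immediate, and Lemma 4.3 gives $S_t\subseteq\mathcal S^*$. Since $x_0\le x_{t-1}\le x^*$, we have $\|x^*-x_{t-1}\|\le R+2\eta\le2R$. By Lemma 4.4, $g(x_{t-1})-g^*\le4\kappa E$. This also bounds the initial gap of the proximal problem.

Let $a=P_{\beta_{\nu(t)},S_t}(x_{t-1})$. The APGD bound and strong convexity give
$$\|\bar x-a\|^2\le\frac{16\kappa E}{\alpha T^8|S_t|}\le\frac{\eta^2}{4|S_t|}.$$
So the shifted point lies between $a-\eta\mathbf 1_{S_t}/\sqrt{|S_t|}$ and $a$. Finally, $x_{t-1}\le x^{S_t}$, so Lemma 4.1 gives $a\le x^{S_t}$. ∎

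### 5.2 A slower sequence

We compare the iterates with a sequence that the algorithm never computes. Put $y_0=x^{S_0}$ and $w_0=0$. For $1\le t\le T$, let $p=p(t)=t-2^{\nu(t)}$ and define

$$G_t(y)=g(y)+\langle w_p,y\rangle+\tfrac{\beta_{\nu(t)}}2\|y-y_p\|^2,\qquad y_t=\arg\min_{C_{S_t}}G_t,$$

$$d_t=y_t-y_p,\qquad w_t=w_p+\beta_{\nu(t)}d_t.$$

In particular, $G_T=g$ and $y_T=x^{S_T}$. For $t<T$, split the vector $(-\nabla g(y_t))_+$ outside $S_t$ into its part $u_t$ on $S_{t+1}\setminus S_t$ and its part $r_t$ outside $S_{t+1}$.

**Lemma 6.** *The following hold.*

1. *The vector $w_t$ is supported in $S_t$. On $S_t$ we have $-\nabla g(y_t)\le w_t$, with equality on $\operatorname{supp}(y_t)$.*
2. *We have $y_{t-1}\le y_t\le x^{S_t}$. Consequently $d_t\ge0$ and $w_t\ge0$.*
3. *For $t<T$, we have $g(y_t)-g(y_{t+1})\ge\|u_t\|^2/(4L)$.*
4. *For $t<T$, we have $\|(y_t-x_t)_+\|\le(t+2)\eta$ and $\|r_t\|\le L(t+2)\eta$.*

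**Proof of 1.** The support claim follows by induction. Since $\nabla G_t(y_t)=\nabla g(y_t)+w_t$, the rest is the optimality condition for $y_t$. Equivalently, $y_t$ minimizes $g+\langle w_t,\cdot\rangle$ over $C_{S_t}$.

**Proof of 2.** Use induction on $t$. Let $t<T$, $j=\nu(t)$ and $\beta=\beta_j$. By 1 and by the definition of $y_t$,
$$y_{t-1}=P_{\beta,S_{t-1}}(y_{t-1}-w_{t-1}/\beta),\qquad y_t=P_{\beta,S_t}(y_p-w_p/\beta).$$
For $i<j$, we have $\nu(t-2^i)=i$ and $p(t-2^i)=t-2^{i+1}$. Hence
$$w_{t-1}-w_p=\sum_{i<j}\beta_id_{t-2^i}\ \ge\ \beta\sum_{i<j}d_{t-2^i}=\beta(y_{t-1}-y_p).$$
The two proximal centers are therefore ordered, and Lemma 4.1 gives $y_{t-1}\le y_t$. Moreover $y_p-w_p/\beta\le y_{t-1}\le x^{S_t}$, so
$$y_t\le P_{\beta,S_t}(y_{t-1})\le x^{S_t}.\tag{1}$$
For $t=T$, use $y_{T-1}\le x^{S_{T-1}}\le x^{S_T}=y_T$.

**Proof of 3.** The function $G=G_{t+1}$ is $2L$-smooth, and $\nabla G(y_t)$ agrees with $\nabla g(y_t)$ outside $S_t$. Testing the point $y_t+u_t/(2L)\in C_{S_{t+1}}$ gives
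$$G(y_t)-G(y_{t+1})\ge\|u_t\|^2/(4L).$$
By 2, the difference $G-g$ is at least as large at $y_{t+1}$ as at $y_t$.

**Proof of 4.** At $t=0$ the first bound is part of (I). At a visited index, (1), Lemma 4.2 and Lemma 5 show that $\|(y_t-x_t)_+\|$ grows by at most $\eta$.

Suppose the counter jumps from $t$ over $s$. Then $t\le p(s)<s$ and $S_s=S_t$. By induction on $s$, we have $y_{p(s)}=y_t$ and $w_{p(s)}=w_t$. By 1, $y_t$ then minimizes $G_s$, so $y_s=y_t$ and $w_s=w_t$. Since $x_s=x_t$ too, the error is unchanged.

For $i\notin S_{t+1}$, both $x_t$ and $y_t$ vanish at $i$, and $\nabla_ig(x_t)\ge0$. By (Z),
$$-\nabla_ig(y_t)\le\nabla_ig(x_t)-\nabla_ig(x_t\vee y_t).$$
Smoothness gives $\|r_t\|\le L\|(y_t-x_t)_+\|$. ∎

The next lemma is the only step of the convergence proof that distinguishes the two classes.

**Lemma 7.** *In both cases of Theorem 1, $\big\|\sum_{t<T}w_t\big\|\le\sqrt{2LE}$.*

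**Proof.** Unroll the definition of $w_t$. The term $\beta_{\nu(s)}d_s$ occurs in $w_t$ exactly when $s\le t<s+2^{\nu(s)}$. Therefore
$$\sum_{t<T}w_t=\sum_{j<J}2^j\beta_jD_j,\qquad D_j:=\sum_{0<s<T,\ \nu(s)=j}d_s.$$
For fixed $j$, the intervals $(p(s),s]$ with $\nu(s)=j$ are disjoint.

*Schedule (A).* By disjointness and Lemma 6.2, $0\le D_j\le x^*-y_0$, so $\|D_j\|\le R$. Also $\sum_j2^j\beta_j\le\sqrt{\alpha L}$, and $\sqrt{\alpha L}\,R=\sqrt{2LE}$.

*Schedule (B), with $g\in\mathcal Q$.* Let $H=Q+\beta_jI$. Take $s<t$ with $\nu(s)=\nu(t)=j$, and let $p=p(t)$, so that $s<p$.

Each $\phi_i'$ is nondecreasing and $d_t\ge0$, so $Qd_t\le\nabla g(y_t)-\nabla g(y_p)$. On $\operatorname{supp}(y_p)\subseteq\operatorname{supp}(y_t)$, Lemma 6.1 shows that the right side equals $w_p-w_t=-\beta_jd_t$. Thus $Hd_t\le0$ on $\operatorname{supp}(y_p)$. Since $0\le d_s\le y_p$,
$$\langle d_s,Hd_t\rangle\le0.$$

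Next, for any $t$ with $\nu(t)=j$, convexity of the $\phi_i$ and Lemma 6.1 give
$$g(y_{p(t)})-g(y_t)\ge\langle w_t,d_t\rangle+\tfrac12\langle d_t,Qd_t\rangle\ge\tfrac12\langle d_t,Hd_t\rangle.$$
The sequence $g(y_t)$ is nonincreasing by Lemma 6.3. Summing over the disjoint intervals,
$$\beta_j\|D_j\|^2\le\langle D_j,HD_j\rangle\le\sum_{\nu(t)=j}\langle d_t,Hd_t\rangle\le2E.$$
So each of the $J$ terms $2^j\beta_jD_j$ has norm at most $\sqrt{2LE}/J$. ∎

### 5.3 Proof of Theorem 1

**One epoch halves the gap bound.** By Lemma 6.1, $-\nabla g(y_t)\le w_t+u_t+r_t$, and the right side is nonnegative. Also $0\le x^*-y_t\le x^*-y_0$. Convexity gives
$$g(y_t)-g^*\le\langle w_t+u_t+r_t,\ x^*-y_0\rangle.$$
The vectors $u_t$ have disjoint supports, so Lemma 6.3 yields
$$\Big\|\sum_{t<T}u_t\Big\|^2=\sum_{t<T}\|u_t\|^2\le4LE.$$
Lemma 6.4 yields $\sum_{t<T}\|r_t\|\le2T^2L\eta=\sqrt{LE}$. Summing over $t<T$ and using Lemma 7,
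$$T\big(g(y_T)-g^*\big)\le(\sqrt2+2+1)\sqrt{LE}\,R\le8\sqrt\kappa\,E\le TE/2.$$

Hence $g(x^{S_T})-g^*\le E/2$. The last step has $\beta=0$, so Lemma 5 gives $\|x^{S_T}-x_T\|\le\eta(E)\le2\eta(E/2)$. Thus (I) holds for the next epoch.

**Output and safety.** There are $K$ epochs. At termination, (I) and Lemma 4.4 give
$$g(x)-g^*\le E+2L\eta(E)^2\le2E\le\varepsilon.$$
Every query is supported in the current set $S\subseteq\mathcal S^*$. The algorithm stores this set and a constant number of vectors indexed by it.

**Restricted gradients.** An epoch has at most $T2^{-j-1}$ steps with weight $\beta_j$, for each $j<J$. Each costs $O(\sqrt{L/\beta_j}\log(2\kappa k))$ gradients. The sum $\sum_{j<J}T2^{-j-1}\sqrt{L/\beta_j}$ is

- $O\big(T\kappa^{1/4}\sum_j(\sqrt3/2)^j\big)=O(\kappa^{3/4})$ for schedule (A), and
- $O(TJ^2)$ for schedule (B).

The step with $\beta=0$ costs a further $O(\sqrt\kappa\log(2\kappa k))$.

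**Full gradients.** Each pass uses one, and there are at most $T$ passes per epoch. At most $k$ passes in total enlarge $S$. Any other pass increases $\nu(t)$ or ends the epoch, so an epoch has at most $J$ of them in a row. There are thus at most $k+(k+K)J$ passes. ∎

**Proof of Corollary 3.** The first pass adds all $i$ with $b_i>0$. After that, a negative gradient entry outside $S$ can occur only in a row that meets a column of $Q_{:,S}$. Merge these sorted columns with a heap. This generates the relevant gradient entries one at a time, in time $O(\mathrm{vol}\log(2k))$ and space $O(k)$. We keep only the entries in $S\cup N\subseteq\mathcal S^*$. Now apply Theorem 1.2. ∎

## 6. Lower bounds

### 6.1 The instance for Theorem 2.1

The instance has many copies of one small system, in which a *body* advances through about $\sqrt\kappa$ stages. Each stage requires a new coordinate, called a *lever*, to become nonzero. At each stage a hidden group of copies gets stuck, and their later levers lie outside $\mathcal S^*$. A safe method must identify the group before it can go on, which takes about $\kappa^{1/4}$ queries.

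Let $\ell=\lfloor(\kappa/7)^{1/4}\rfloor$ be large, and put
$$m=\lfloor\ell^2/400\rfloor,\qquad\omega=\ell^{11},\qquad M=\ell^{20}.$$
Copy $i\in[M]$ has a body $\xi_i\in\mathbb R$ and levers $v_i\in\mathbb R^m$. The dimension is $n=M(m+1)\le\kappa^6$. The energy of one copy is
$$f(\xi,v)=\tfrac12\xi^2-\ell^2\xi+\tfrac12\sum_{c=1}^m\Big[v_c^2+\big(\ell(\xi-30c)-\ell^2v_c\big)_+^2\Big].$$

A *labeling* is a family of disjoint *layers* $B_{c,j}\subset[M]$ of size $\omega$, for $c\in[m]$ and $j\in[2\ell]$. The layers with first index $c$ form *group* $c$. The copies in $B_{c,1},\dots,B_{c,\ell}$ are its *anchors*.

Bodies interact through *hubs*, which are variables that we minimize out. There is a default hub $o$, and there are hubs $(c,j)$ for $c\in[m]$ and $0\le j\le2\ell$. Every copy has two *springs*. For a copy in $B_{c,j}$, they lead to the hubs $(c,j-1)$ and $(c,j)$. For a copy in no layer, both lead to $o$. There are at most $\ell^3$ layers and at most $\ell^3$ hubs, and at most $\ell^{14}$ copies lie in layers. Define

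$$\psi(a,h)=\min_{0\le y\le\ell^2}\big\{(a-y)^2+(y-h)^2\big\},$$

$$\Phi(\xi)=\min_h\Big\{\ell^4\sum_{\text{springs }(i,e)}\psi(\xi_i,h_e)+\ell^2\omega\sum_{e\ne o}|h_e-h_o|\Big\},$$

$$g(\xi,v)=\sum_if(\xi_i,v_i)+\frac{\ell^4}2\sum_{c}\ \sum_{i\text{ anchor of group }c}v_{i,c}^2+\Phi(\xi).$$

We use three elementary facts.

- Clipping the hubs to $[0,\ell^2]$ does not increase the objective, so we take optimal hubs in that interval.
- On $[0,\ell^2]^2$ we have $\psi(a,h)=\frac12(a-h)^2$.
- We have $\partial_h\psi(a,h)=2(h-y)$, where $y$ is $(a+h)/2$ clipped to $[0,\ell^2]$. For $h\in[0,\ell^2]$, this is a monotone function of $a$ whose values lie in an interval of length $2\ell^2$ containing $0$.

**The instance lies in $\mathcal F$.** The function $\Phi$ is the partial minimum, over a box in the variables $(y,h)$, of a sum of convex functions of differences. So it is convex. Taking the meet and join of the minimizers at two points shows that it is submodular. Also, $\Phi-2\ell^4\|\xi\|^2$ is a minimum of affine functions, so $\Phi$ is $4\ell^4$-smooth.

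The function $f$ is submodular and $1$-strongly convex. It is $(1+2\ell^4)$-smooth because $m\le\ell^2$. Hence $g\in\mathcal F$ with $\alpha=1$ and $L=\kappa\ge7\ell^4$.

**Lemma 8 (groups get stuck).** *If copy $i$ is in group $c$, then $v^*_{i,c'}=0$ for all $c'>c$.*

**Proof.** Consider the minimizer over the orthant, together with optimal hubs. Lowering a body to $\ell^2$ from above decreases $g$. At a body equal to $0$, the partial derivative is negative. Hence $0<\xi_i\le\ell^2$, every body is stationary, and every spring is quadratic.

Minimizing over a lever gives
$$v_{i,c'}=\frac{\ell^3(\xi_i-30c')_+}{\ell^4+\gamma},\tag{2}$$
where $\gamma=1+\ell^4$ if $i$ is an anchor of group $c'$, and $\gamma=1$ otherwise. This lever contributes $\ell^2(\xi_i-30c')_+\,\gamma/(\ell^4+\gamma)$ to $\partial_\xi f$. So $\partial_\xi f(\xi_i,v_i)=\sigma_i-\ell^2$ with $\sigma_i\ge0$. For an anchor of group $c$ we have $\sigma_i\ge\frac{\ell^2}2(\xi_i-30c)$.

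The minimizer is unique, so it is constant on each layer. The hubs and layers of group $c$ therefore form an alternating path, with values $a_0,\dots,a_{4\ell}$. Divide the stationarity condition at each hub by $\omega$. The conditions along the path become
$$\ell^4\sum_{s'\sim s}(a_s-a_{s'})=F_s,$$
where $F_s=\ell^2-\sigma_s$ at a layer and $|F_s|\le\ell^2$ at a hub.

We have $\sum_sF_s=0$ and $\sum_s(F_s)_+\le(4\ell+1)\ell^2\le5\ell^3$. Thus
$$\ell^4|a_s-a_{s+1}|=\Big|\sum_{s'\le s}F_{s'}\Big|\le5\ell^3,$$
so any two values on the path differ by at most $20$.

The identity $\sum_sF_s=0$ also shows that the $\sigma_s$ sum to at most $5\ell^3$. One of the $\ell$ anchor layers therefore has $\sigma_s\le5\ell^2$, and its value is at most $30c+10$. All bodies in the group are then at most $30(c+1)$. Apply (2). ∎

### 6.2 What one query reveals

Give $B_{c,j}$ the release time $\tau(c,j)=(c-1)\ell+\max\{1,j-\ell\}$. For $1\le q\le m\ell$, we use the following terms.

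- A layer is *hidden* at time $q$ if its release time is at least $q$.
- A copy is *hidden* at time $q$ if it lies in a hidden layer or in no layer.
- A hub $e\ne o$ is *locked* at time $q$ if all layers attached to it are hidden.

Define $\Phi_q$ like $\Phi$, with the added constraint $h_e=h_o$ for all locked hubs. Define $g_q$ like $g$, with $\Phi_q$ in place of $\Phi$ and without the anchor terms of the groups $c>\lceil q/\ell\rceil$. Adjacent layers have release times that differ by at most one. Hence **$g_q$ depends only on the layers with release time at most $q$.**

Call a set $B\subset[M]$ *$\epsilon$-balanced* for $\xi$ if, for every $\theta$, the fractions of indices with $\xi_i>\theta$ in $B$ and in $[M]$ differ by at most $\epsilon$.

**Lemma 9.** *Suppose that, at time $q$, the point $z=(\xi,v)$ satisfies:*

- *(a) every hidden layer is $3\ell^{-5}$-balanced for $\xi$;*
- *(b) $v_{i,c}=0$ for every hidden copy $i$ and every $c>\lceil q/\ell\rceil$.*

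*Then $g$ and $g_q$ have the same value and the same gradient at $z$.*

**Proof.** The anchors of the omitted groups are hidden. By (b), the omitted terms and their gradients vanish at $z$.

Let $h$ be optimal for $\Phi_q(\xi)$, and put $\varphi_i=\partial_h\psi(\xi_i,h_o)$. Consider the springs that lead to $o$ or to a locked hub. By stationarity in the common value of these hubs, the sum of $\varphi_i$ over these springs has absolute value at most $\ell^{-4}\cdot\ell^3\cdot\ell^2\omega=\ell^{12}$. There are at most $2\ell^{14}$ other springs, and $|\varphi_i|\le2\ell^2$. So the mean of $\varphi$ over $[M]$ has absolute value at most $3\ell^{-4}$.

The number $\varphi_i$ is a monotone function of $\xi_i$, with range of length at most $2\ell^2$. Integrating (a) over its level sets shows that the mean of $\varphi$ over a hidden layer has absolute value at most $6\ell^{-3}+3\ell^{-4}\le7\ell^{-3}$.

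Let $\Gamma_e$ be the derivative of the spring terms with respect to a locked hub $e$. At most two layers are attached to $e$, so
$$|\Gamma_e|\le\ell^4\cdot2\omega\cdot7\ell^{-3}\le\ell^2\omega.$$
Thus $-\Gamma_e$ is a subgradient of $\ell^2\omega|\cdot|$ at zero, and the optimality condition of the unconstrained problem holds at $e$. With these subgradients, the condition at $o$ is exactly the stationarity condition for the common value in $\Phi_q$. The conditions at the other hubs are unchanged.

So $h$ is optimal for $\Phi(\xi)$ too, and $\Phi(\xi)=\Phi_q(\xi)$. Both functions are differentiable and $\Phi\le\Phi_q$ everywhere. Hence their gradients agree at $\xi$. ∎

### 6.3 Proof of Theorem 2.1

Fix the random choices of a safe method, and draw the labeling uniformly at random. In the *ideal run*, answer query $q$ using $g_q$, for $q\le q_0:=(m-1)\ell$. If the method stops or its behavior is undefined, repeat its last point. The ideal query $z^{(q)}$ depends only on the layers released before time $q$.

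**Hidden layers are balanced.** Condition on the layers released before time $q$. Each hidden layer is then a uniform $\omega$-subset of the hidden copies. Hoeffding's inequality for sampling without replacement [Hoe63] says that, for a fixed set of copies, its fractions in the layer and among the hidden copies differ by more than $\ell^{-5}$ with probability at most $2e^{-2\omega\ell^{-10}}=2e^{-2\ell}$.

All but an $\ell^{-6}$ fraction of the copies are hidden. Take a union bound over at most $\ell^3$ times, $\ell^3$ layers and $M+1$ threshold sets. With probability at least $0.99$, for every $q\le q_0$, every layer hidden at time $q$ is $2\ell^{-5}$-balanced for the bodies of $z^{(q)}$. Fix a labeling with this property.

**Every ideal query satisfies (b).** Suppose (b) first fails at time $q$, and let $c=\lceil q/\ell\rceil$. Then $z^{(q)}$ has $v_{i,c'}\ne0$ for some hidden copy $i$ and some $c'>c$.

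The layer $B_{c,2\ell}$ is still hidden at time $q$. If $i$ is not in it, exchange $i$ with one of its members. The resulting labeling has the same layers released before time $q$. It therefore has the same ideal queries and the same hidden copies up to time $q$.

The exchange changes every balance by at most $1/\omega$. So (a) and (b) hold for the new labeling at all times before $q$. By Lemma 9, the real run on the new instance also queries $z^{(q)}$. But $i$ belongs to group $c$ of that instance, so its lever $c'$ is outside the optimal support by Lemma 8. This contradicts safety.

By Lemma 9, the real and ideal runs now coincide up to time $q_0$. In each of these queries, lever $m$ is zero for all hidden copies.

**The gap stays large.** We always have $f\ge-\ell^4/2$. If $v_m=0$, then
$$f(\xi,v)\ge-\ell^2\xi+\tfrac{\ell^2}2(\xi-30m)_+^2\ge-\ell^2\big(30m+\tfrac12\big).$$
The other terms of $g$ are nonnegative. For $q\le q_0$ and large $\ell$, it follows that
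$$g(z^{(q)})\ge-M\ell^2\big(30m+\tfrac12\big)-\ell^{18}/2>-\ell^{24}/10.$$

Now set every body to $\ell^2/2$ and every lever to $\ell/2$. Then $\Phi=0$, each copy has $f\le-\ell^4/4$, and the anchor terms total at most $\ell^{20}/8$. Hence $g^*\le-\ell^{24}/5$. Since $g(0)=0$,
$$g(z^{(q)})-g^*>\tfrac12\big(g(0)-g^*\big).$$

Finally, $q_0=\Omega(\kappa^{3/4})$. Averaging over the random choices of the method gives one labeling that works with probability at least $0.99$. ∎

### 6.4 Proof of Theorem 2.2

We use Nesterov's chain [Nes04], with safety in place of his span assumption. Let $\theta=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. Let $H$ be the $n\times n$ tridiagonal matrix with off-diagonal entries $-1$ and diagonal $(2,\dots,2,2-\theta)$. Put
$$Q=\alpha I+\tfrac{L-\alpha}4H,\qquad b=\tfrac{L-\alpha}4e_1.$$
Diagonal dominance gives $0\preccurlyeq H\preccurlyeq4I$. Substitution shows that $x_i^*=\theta^i$, and $g(0)-g^*=\frac12\langle b,x^*\rangle\le L/8$.

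We claim that query $q\le n$ is supported in $[q-1]$. The first query is $0$, because the method must also be safe when $b=0$. For $q>1$, replace the entries $(q-1,q)$ and $(q,q-1)$ of $H$ by zero. The new instance is admissible and its minimizer is supported in $[q-1]$. It gives the same answers to the earlier queries, which are supported in $[q-2]$ by induction. Safety proves the claim.

Query $q$ therefore has gap at least
$$\tfrac\alpha2\theta^{2q}\ge\frac{4\theta^{2q}}{\kappa}\big(g(0)-g^*\big).$$
Reaching the factor $\delta\le\kappa^{-2}$ requires $\theta^{2q}\le\sqrt\delta$. Since $\ln(1/\theta)=O(1/\sqrt\kappa)$, taking $n=\lceil\sqrt\kappa\ln(1/\delta)\rceil$ proves the bound. ∎

## 7. Variants

- **Without strong convexity.** Suppose $g$ is convex, $L$-smooth and submodular, and has a minimizer $\hat x$ over the orthant with $\|\hat x\|\le R$ for a known $R$. Run RSP on $g+\frac\beta2\|\cdot\|^2$, with $\beta=\varepsilon/R^2$ and accuracy $\varepsilon/2$. The proof of Lemma 4.1 needs only $\alpha+\beta>0$, so the regularized minimizer satisfies $P_{\beta,[n]}(0)\le P_{\beta,[n]}(\hat x)=\hat x$. We obtain an $\varepsilon$-minimizer from $\widetilde O((1+LR^2/\varepsilon)^{3/4})$ gradients, all at points supported in $\operatorname{supp}(\hat x)$. The exponent is $1/2$ if $g$ has the form defining $\mathcal Q$.

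- **Very small supports.** For quadratics, the bound of CASPR can beat the second bound of Corollary 3 when $k^2<\sqrt\kappa$. Interleaving the two algorithms attains the smaller bound.

## 8. Comparisons

**Local PageRank.** Fountoulakis and Yang [FY22] asked for time $\widetilde O(1/(\rho\sqrt\alpha))$. Wei and Yang [WY26] combined safe expansions with solvers for symmetric diagonally dominant (SDD) systems. Cui, Wei and Yang [CWY26] and Zhou [Zho26] then answered the question by showing that $\widetilde O(1/\sqrt\alpha)$ expansions suffice.

Those two papers are the closest earlier work. Their support-safe algorithms solve a linear system after every expansion. Replacing these solves by APGD gives only $\widetilde O(\kappa)$ gradients. Zhou's deterministic algorithm avoids linear solvers, but it relies on the mass bound of PageRank and may leave $\mathcal S^*$.

Li, Xu, Yang and Zhou [LXYZ26] obtain degree-normalized error $\varepsilon$ for PageRank in expected work $\varepsilon^{-1-o(1)}$, with idealized SDD solves. Solver-based methods can thus be faster than RSP on explicit graphs, and we do not claim to improve their running times. For PageRank, Corollary 3 gives the accelerated bound in terms of $\mathrm{vol}$, deterministically and in $O(k)$ space. None of these works treats the classes $\mathcal F$ or $\mathcal Q$ in the gradient model.

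**Techniques.** Safe expansion and the downward shift come from [MWP23]. The obtuse-angle inequality in Lemma 7 is a one-sided, multiscale version of the conjugacy in CDPR and of the orthogonality used in [CWY26]. Ruler-shaped schedules appear in multigrid W-cycles and in silver step sizes [AP25]. The sequence $y_t$ resembles recursive regularization [All18]. Hiding a random partition behind symmetry is standard in submodular lower bounds [Von13, BS20, CCK21].

**What remains open.** Theorem 2 concerns methods that never leave $\mathcal S^*$. We do not know whether $\widetilde O(\sqrt\kappa)$ gradients suffice on $\mathcal F$ when queries are only required to have $O(k)$ nonzero entries. We also do not know which logarithmic factors in Theorem 1 are necessary.
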